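\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Relocation Shocks in Ordinary Nonconvex SGD}\\[0.35em]
\large Sharp Confidence Rates under Distance-Dependent Moments}
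\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When gradient noise grows with distance, one large error can harm stochastic gradient descent without raising the objective: it can move the iterate to a noisier place. We determine the cost of this effect. Under distance-dependent $p$th moments, $p>2$, Wu (2026) obtained $T^{-1/3}$ average squared-gradient stationarity with failure probability $T^{-r}$ for $r\le p/2-1$, and a slower rate for $r<p-1$. We prove that these rates are optimal over all constant stepsizes, already for Lipschitz objectives. For every sublinear growth exponent, however, the range in which convergence is possible becomes exactly $r<3p/2-1$. For bounded objectives the optimal rate is
\[
 T^{-1/3}+T^{-3/5+2(1+r)/(5p)},
\]
so $T^{-1/3}$ is attainable exactly when $r\le2p/3-1$. The upper and lower bounds match up to constants. In the bounded case, no predictable stepsize rule and no selection among the iterates does better. Up to logarithms, one fixed three-dimensional problem is extremal at all horizons, and the rate extends to $p=2$. Under uniformly bounded variance, the same objectives have logarithmic confidence dependence. Their polynomial cost is therefore caused entirely by distance growth.
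\end{abstract}
\noindent\textbf{Keywords:} stochastic gradient descent; Blum--Gladyshev noise; bounded objectives; Nagaev bounds; lower bounds.

\section{Introduction}\label{sec:intro}
Unclipped SGD has polynomial error tails under finite moments. The usual explanation is that a rare large error pushes the iterate uphill, and the subsequent descent produces large gradients. This explanation needs room to climb. If the objective is bounded, a single error can add only a bounded amount to it.

Distance-dependent noise allows a second kind of damage. A large error can carry the iterate along a flat direction to a region where all later gradients are noisy. Nothing pulls it back. We call such an error a \emph{relocation shock}.

We study the recursion and criterion
\begin{equation}\label{eq:sgd}
 x_{t+1}=x_t-\alpha(g_t+\xi_t),\qquad g_t=\nabla F(x_t),\qquad
 A_T=\frac1T\sum_{t=1}^T\norm{g_t}^2,
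\end{equation}
where the conditional $L^p$ norm of $\xi_t$ grows at most linearly in $\norm{x_t-x_1}$. Throughout, stepsizes are at most the inverse smoothness constant. Put $s=(1+r)/p$. For $p>2$ and $s<1$, \citet[Corollary~7.3]{wu2026} shows that a suitable constant step gives
\begin{equation}\label{eq:wu}
 A_T=O\bigl(T^{-\min\{1/3,\;2(1-s)/3\}}\bigr)
 \quad\text{with probability at least }1-T^{-r}.
\end{equation}
That paper leaves open whether these confidence exponents are optimal. It also notes that its additive-noise lower bound does not force its distance-feedback restriction on the step, and that the noise law in that bound changes with the horizon. We address all three points and show how far \eqref{eq:wu} improves for slowly growing objectives.

\subsection{Results and mechanism}
Suppose $|F(x)-F(y)|\le(1+\norm{x-y})^\beta$ with $0\le\beta\le1$. The case $\beta=0$ describes bounded objectives, and $\beta=1$ includes the $1$-Lipschitz ones. For a failure probability $\delta$, define
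\begin{equation}\label{eq:scales}
 P=\alpha T,\qquad J=\alpha\sqrt P\,(T/\delta)^{1/p},\qquad
 \Gamma_\beta=\min\bigl\{(1+J)^\beta,\;P^{\beta/(2-\beta)}\bigr\}.
\end{equation}
Let $p>2$, $\delta=T^{-r}$, and $\log^2T\le P\le a_0T^{1/3}$, with $a_0$ a small constant independent of $r$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case $(1-\delta)$-quantile of $A_T$ has order
\begin{equation}\label{eq:two-term}
 \frac{\Gamma_\beta}{P}+\alpha J^2
\end{equation}
whenever this expression is at most one.

The terms have a direct meaning. A unit of objective decrease can carry the iterate a distance $\sqrt P$. At that distance, the largest jump occurring with probability $\delta$ has length $J$. It can raise the objective by $(1+J)^\beta$, of which at most order $P^{\beta/(2-\beta)}$ can be released during the run. This gives the first term. The jump can also raise the noise variance to $J^2$ permanently, which gives the second.

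Optimizing the step gives the rate $T^{-\lambda}$ in the following table (Corollary~\ref{cor:frontier}). Every range is both necessary and sufficient.
\begin{center}
\begin{tabular}{llll}
\toprule
Objective & Exponent $\lambda$ & Rate $T^{-1/3}$ & Rate tending to zero\\
\midrule
Arbitrary, or Lipschitz & $\min\{1/3,\,2(1-s)/3\}$ & $r\le p/2-1$ & $r<p-1$\\
Sublinear, $0<\beta<1$ & see \eqref{eq:lambda} & $r\le p/2-1$ & $r<3p/2-1$\\
Bounded & $\min\{1/3,\,(3-2s)/5\}$ & $r\le2p/3-1$ & $r<3p/2-1$\\
\bottomrule
\end{tabular}
\end{center}
The improvements use steps for which $J\to\infty$. The feedback condition of \citet[Theorem~6.2]{wu2026} requires $J=O(1)$. To go beyond it we control cascades, in which each shock enlarges the next, by bounding the \emph{product} of the normalized shocks.

Three further results concern bounded objectives. Theorem~\ref{thm:second} gives a confidence bound from second moments alone, and its polynomial term vanishes when the variance is uniformly bounded. Proposition~\ref{prop:fixed} attains the last row, up to logarithms, with one objective and one noise law. Theorem~\ref{thm:adaptive} extends the lower bound to every predictable stepsize rule and to the best iterate.

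\subsection{Relation to existing work}
\paragraph{Distance growth.}
\citet{alacaoglu2025} review the Blum--Gladyshev variance condition and develop convex guarantees under it. \citet{fazla2026} prove the nonconvex $\eps^{-6}$ oracle lower bound in expectation. We borrow their device of a shallow slope that forces the iterate to travel. The closest work is \citet{wu2026}, which attains that complexity with ordinary SGD and proves \eqref{eq:wu}. We use its displacement bound, and its idea of controlling the variance of the descent martingale by the accumulated squared gradients. Its Example~9.2 has a bounded objective and unbounded noise along a flat direction. After rescaling, our upper bounds improve the guarantee for that example.

\paragraph{Polynomial tails of unclipped SGD.}
Polynomial confidence costs are established by \citet{zhu2022} for averaged SGD in linear models, and by \citet{sadiev2023} and \citet[Proposition~10.1]{wu2026} on quadratics. \citet[Theorem~5.11]{fatkhullin2025} treat nonincreasing steps under uniform moments by throwing the iterate over a barrier onto a ramp. We use the same shape for the first term of \eqref{eq:two-term}. In all these examples the shock raises the objective. The relocation term does not require this. \citet{li2026} obtain exact tail laws under dissipativity, a restoring condition that is absent here.

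\paragraph{Light tails, clipping, and adaptive steps.}
Faster tail decay is known for bounded noise or clipped updates \citep{nguyen2023,armacki2026}. \citet{drori2020} prove bounded-variance lower bounds for SGD with a class of adaptive steps, in dimension growing with $T$. Their use of orthogonal errors to replenish the objective motivates the noise in Section~\ref{sec:adaptive}. Splitting errors into many truncated ones and a few large ones is the classical method of \citet{fuk1971}.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the problem classes, and Section~\ref{sec:second} treats second moments. Sections~\ref{sec:quiet} and~\ref{sec:upper} prove the finite-$p$ upper bound. Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:rates} optimizes the step. Sections~\ref{sec:fixed} and~\ref{sec:adaptive} give the fixed example and the bound for predictable steps. Section~\ref{sec:discussion} states the limitations.

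\section{Setup and growth assumptions}\label{sec:setup}
Write $\E_{t-1}=\E(\,\cdot\mid\F_{t-1})$ for a filtration $(\F_t)$. Translating and rescaling $x$ and $F$ reduces a general smoothness constant and initial gap to the following normalization.

\begin{assumption}[Objective and recursion]\label{ass:objective}
The function $F:\R^d\to\R$ has a $1$-Lipschitz gradient, $\inf F=0$, and $F(0)\le1$. The recursion \eqref{eq:sgd} starts at $x_1=0$, with $0<\alpha\le1$. Each $\xi_t$ is $\F_t$-measurable and $\E_{t-1}\xi_t=0$.
\end{assumption}

\begin{assumption}[Distance-dependent moments]\label{ass:moments}
For fixed $p\ge2$ and $\nu,b\ge0$,
\[
 \bigl(\E_{t-1}\norm{\xi_t}^p\bigr)^{2/p}\le\nu^2+b\norm{x_t}^2
 \quad\text{almost surely}.
\]
\end{assumption}

\begin{assumption}[Objective growth]\label{ass:growth}
For some $\beta\in[0,1]$ and all $x,y$, we have $|F(x)-F(y)|\le(1+\norm{x-y})^\beta$.
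\end{assumption}

Let $\mathcal C_\beta$ be the class of problems satisfying these three assumptions, in any dimension. Thus $\beta=0$ means $0\le F\le1$. Define the worst-case quantile
\[
 Q_\beta(T,\alpha,\delta)
 =\inf\{q:\ \Prob(A_T>q)\le\delta\text{ for every problem in }\mathcal C_\beta\}.
\]
Define $Q_{\rm all}$ in the same way without Assumption~\ref{ass:growth}. In addition to \eqref{eq:scales}, we use
\[
 \mu=\alpha^2T,\qquad \theta=\mu P=P^3/T.
\]
The positive constants $c,C$ may change between occurrences. They depend only on $p,\nu,b$ and, when it appears, $r$.

Smoothness and nonnegativity give the standard inequalities
\begin{equation}\label{eq:self}
 \norm{\nabla F(x)}^2\le2F(x),\qquad F(y)\le2F(x)+\norm{y-x}^2.
\end{equation}
The first follows from the descent lemma at $x-\nabla F(x)$. The second follows from the descent lemma at $y$, Young's inequality, and the first.

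\section{A second-moment confidence theorem}\label{sec:second}
Under Assumptions~\ref{ass:objective} and~\ref{ass:moments} with $p=2$, \citet[Theorem~3.1]{wu2026} proves that
\begin{equation}\label{eq:wu-distance}
 b(\mu+\theta)\le\tfrac14\quad\Longrightarrow\quad
 \max_{t\le T+1}\E\norm{x_t}^2\le8P+4(\mu+\theta)\nu^2.
\end{equation}
For a bounded objective, this can be combined with an exponential supermartingale.

\begin{theorem}[Bounded objectives and finite variance]\label{thm:second}
Let $p=2$ and $b(\mu+\theta)\le1/8$. For every problem in $\mathcal C_0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:second}
 \boxed{\quad A_T\le\frac{8\log(4/\delta)}{P}+4\alpha\nu^2
 +\frac{32\,b\,\alpha^3T(\nu^2+4bP)}{\delta}.\quad}
\end{equation}
\end{theorem}
\begin{proof}
Put $w_t=\nu^2+b\norm{x_t}^2$. Smoothness and centering give
\[
 \E_{t-1}F(x_{t+1})\le F(x_t)-\tfrac\alpha2\norm{g_t}^2+\tfrac{\alpha^2}2w_t.
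\]
Since $1\le1+F\le2$, it follows that
\[
 \E_{t-1}\{1+F(x_{t+1})\}
 \le\{1+F(x_t)\}\exp\bigl(-\tfrac\alpha4\norm{g_t}^2+\tfrac{\alpha^2}2w_t\bigr).
\]
The exponent is predictable. Iterating gives $\E\exp(PA_T/4-\alpha^2\sum_tw_t/2)\le2$. Hence, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:exp-energy}
 PA_T\le4\log(4/\delta)+2\alpha^2\sum_{t=1}^Tw_t.
\end{equation}
Let $M_t=\alpha\sum_{j<t}\xi_j$. Cauchy--Schwarz gives $\norm{x_t}^2\le2P^2A_T+2\norm{M_t}^2$. The first part contributes at most $4b\theta PA_T\le PA_T/2$ to \eqref{eq:exp-energy}. Absorbing it yields
\[
 PA_T\le8\log(4/\delta)+4\mu\nu^2+8b\alpha^2\sum_{t=1}^T\norm{M_t}^2.
\]
Orthogonality and \eqref{eq:wu-distance} give $\E\norm{M_t}^2\le2\mu(\nu^2+4bP)$. By Markov's inequality, the last sum is at most $4T\mu(\nu^2+4bP)/\delta$ with probability at least $1-\delta/2$. Substitute and divide by $P$.
\end{proof}

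For $b=0$, the bound is logarithmic in $1/\delta$, without clipping or higher moments. For $b>0$ and $\alpha$ a small multiple of $T^{-2/3}$, it has order $T^{-1/3}\log(4/\delta)+T^{-2/3}/\delta$. The second-moment guarantee of \citet[Corollary~3.3]{wu2026} has order $T^{-1/3}/\delta$.

\section{The probability input and quiet stretches}\label{sec:quiet}
We use the Bernstein form of \citet[Theorem~3.4]{pinelis1994}. Suppose Hilbert-valued martingale differences satisfy $\norm{X_t}\le a$ and $\sum_t\E_{t-1}\norm{X_t}^2\le v$ almost surely, for constants $a,v$. Then
\begin{equation}\label{eq:bernstein}
 \Prob\Bigl(\max_k\Bigl\|\sum_{t\le k}X_t\Bigr\|\ge y\Bigr)
 \le2\exp\Bigl(-\frac{y^2}{2v+2ay/3}\Bigr),\qquad y>0.
\end{equation}

In this section and the next, fix $p>2$ and $r>0$, and let $\delta=T^{-r}$. Put $B=\max\{1,\nu^2,b\}$ and $a_0=(288B)^{-1/3}$. Assume
\begin{equation}\label{eq:range}
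 \log^2T\le P\le a_0T^{1/3}.
\end{equation}
For $T\ge3$, this implies $1/T\le\alpha\le1/4$, $B\theta\le1/288$, and $\mu\le1/P\le1$.

Let $\gamma$ be the midpoint of $(1/p,1/2)$, and define
\[
 \sigma_t^2=B(1+\norm{x_t}^2),\qquad \zeta_t=\norm{\xi_t}/\sigma_t.
\]
Then $\E_{t-1}\zeta_t^p\le1$. Call step $t$ a \emph{shock} if $\zeta_t>T^\gamma$, and \emph{quiet} otherwise.

\begin{lemma}[Product of the shocks]\label{lem:product}
Put $\rho_t=\zeta_tT^{-1/p}$. For $T\ge6$, with probability at least $1-\delta/2$,
\[
 \prod_{t\text{ a shock}}\rho_t\le(6/\delta)^{1/p},
 \qquad \#\{\text{shocks}\}\le\frac{r+1}{\gamma p-1}.
\]
\end{lemma}
\begin{proof}
Successive conditioning gives $\E\prod_{t\le T}(1+\rho_t^p)\le(1+1/T)^T\le3$. Markov's inequality proves the first bound. Each shock has $\rho_t^p>T^{\gamma p-1}$, and $6/\delta\le T^{r+1}$, so the first bound implies the second.
\end{proof}

Set $E_*=P^{\beta/(2-\beta)}$ under Assumption~\ref{ass:growth}, and $E_*=\infty$ without it. We use two potentials,
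\[
 V(x)=1+\min\{F(x),E_*\}+\mu\norm x^2,\qquad
 W(x)=1+F(x)+\norm x^2/P.
\]
They satisfy $V\le W$. The larger will control jump lengths, and the smaller will control squared gradients. Write $\mathcal E_{j,k}=\alpha\sum_{t=j}^{k-1}\norm{g_t}^2$.

\begin{lemma}[Quiet stretches]\label{lem:quiet}
For all sufficiently large $T$, with probability at least $1-\delta/2$, the following holds. Whenever $1\le j\le k\le T+1$ and steps $j,\ldots,k-1$ are quiet,
\[
 \mathcal E_{j,k}+V(x_k)\le CV(x_j),\qquad W(x_k)\le CW(x_j).
\]
\end{lemma}
\begin{proof}
Fix $j\le T$ and put $H=576B\,V(x_j)$. This is $\F_{j-1}$-measurable.

\emph{Step 1: a local lower bound on the objective.} We claim that
\begin{equation}\label{eq:local}
 F(y)\ge F(x_j)-H/4\qquad\text{if }\norm{y-x_j}\le5\sqrt{PH}.
\end{equation}
If $F(x_j)\le E_*$, the right side is nonpositive. Otherwise $H\ge576E_*$, and so $H^{1-\beta/2}\ge24P^{\beta/2}$. Assumption~\ref{ass:growth} then bounds the decrease by $6(PH)^{\beta/2}\le H/4$.

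\emph{Step 2: three martingales.} Put $\bar\xi_t=\xi_t\1_{\{\zeta_t\le T^\gamma\}}$, $d_t=\E_{t-1}\bar\xi_t$, and $\xi_t^\circ=\bar\xi_t-d_t$. Since $\xi_t$ is centered and $\gamma(p-1)>1/2$,
\begin{equation}\label{eq:bias}
 \norm{d_t}\le\sigma_tT^{-\gamma(p-1)}\le\sigma_tT^{-1/2}.
\end{equation}
For $t\ge j$, define the predictable indicator
\[
 I_t=\1\{\mu\sigma_t^2\le H/8,\ \ \norm{g_t}^2\le2H,\ \ \mathcal E_{j,t+1}\le4H\}.
\]
We have $I_t\alpha\sigma_t\le\sqrt{H/(8T)}$ and $\alpha\sum_tI_t\norm{g_t}^2\le4H$. Consider the three martingale-difference sequences
\[
 \frac{I_t\alpha\ip{g_t}{\xi_t^\circ}}{H},\qquad
 \frac{I_t\alpha^2(\norm{\bar\xi_t}^2-\E_{t-1}\norm{\bar\xi_t}^2)}{H},\qquad
 \frac{I_t\alpha\xi_t^\circ}{\sqrt{PH}}.
\]
All increments have norm at most $T^{\gamma-1/2}$. The total conditional variances are at most $1/(2P)$, $T^{2\gamma-1}$, and $1/(8P)$, respectively. By \eqref{eq:bernstein}, all three sequences of partial sums stay below $1/4$ in norm, except with probability
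\[
 6\exp\bigl(-c\min\{P,T^{1/2-\gamma}\}\bigr)\le T^{-r-2}
\]
for large $T$. Work outside this exceptional event.

\emph{Step 3: induction along the stretch.} We prove that, as long as steps $j,\ldots,k-1$ are quiet,
\begin{equation}\label{eq:induction}
 \mathcal E_{j,k}\le2H,\qquad F(x_k)\le F(x_j)+\tfrac34H,\qquad
 \norm{x_k-x_j}\le3\sqrt{PH}.
\end{equation}
This holds at $k=j$.

First, \eqref{eq:induction} implies $I_k=1$. Indeed,
\[
 \mu\sigma_k^2\le2BV(x_j)+18B\theta H\le H/8.
\]
If $\norm{g_k}^2>2H$, a move of length $\sqrt{2H}$ from $x_k$ in the direction $-g_k$ would lower $F$ by more than $H$. This contradicts \eqref{eq:local}. Hence $\norm{g_k}^2\le2H$, and consequently $\mathcal E_{j,k+1}\le4H$.

Now suppose that steps $j,\ldots,k$ are quiet and $I_j=\cdots=I_k=1$. At each of these steps, smoothness, \eqref{eq:bias}, and $1/T\le\alpha\le1/4$ give
\begin{align*}
 F(x_{t+1})-F(x_t)
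 &\le-\tfrac34\alpha\norm{g_t}^2-\alpha\ip{g_t}{\xi_t^\circ+d_t}
       +\alpha^2\norm{\bar\xi_t}^2\\
 &\le-\tfrac12\alpha\norm{g_t}^2-\alpha\ip{g_t}{\xi_t^\circ}
       +\alpha^2\norm{\bar\xi_t}^2+\alpha^2\sigma_t^2.
\end{align*}
Sum, and use Step~2 together with $\alpha^2\sum_{t=j}^k\sigma_t^2\le H/8$. This gives
\begin{equation}\label{eq:summed}
 F(x_{k+1})+\tfrac12\mathcal E_{j,k+1}\le F(x_j)+\tfrac34H.
\end{equation}
Splitting the displacement into gradient, martingale, and bias parts gives
\[
 \norm{x_{k+1}-x_j}\le2\sqrt{PH}+\tfrac14\sqrt{PH}+\sqrt{H/8}\le3\sqrt{PH}.
\]
Now \eqref{eq:local} and \eqref{eq:summed} give $\mathcal E_{j,k+1}\le2H$, completing the induction.

The stated bounds follow from \eqref{eq:induction}, because $\mu P\le1$ and $H\le CV(x_j)\le CW(x_j)$. A union bound over $j$ costs at most $T^{-r-1}\le\delta/2$.
\end{proof}

\section{A Nagaev bound with a relocation term}\label{sec:upper}
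In the next theorem, the admissible stepsizes do not depend on the confidence exponent.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $p>2$ and $r>0$. For all sufficiently large $T$, every step satisfying \eqref{eq:range}, and every $\beta\in[0,1]$,
\begin{equation}\label{eq:upper}
 \boxed{\quad Q_\beta(T,\alpha,T^{-r})\le C\Bigl(\frac{\Gamma_\beta}{P}+\alpha J^2\Bigr).\quad}
\end{equation}
Under the same conditions, $Q_{\rm all}(T,\alpha,T^{-r})\le C(1+J^2)/P$.
\end{theorem}
\begin{proof}
Work on the events of Lemmas~\ref{lem:product} and~\ref{lem:quiet}. Let $t_1<\cdots<t_n$ be the shocks. Their number is bounded in terms of $p$ and $r$, and each has $\rho_{t_i}\ge1$.

\emph{Step 1: every shock has length $O(J)$.} Put
\[
 J_0=\alpha\sqrt P\,T^{1/p}=\sqrt\theta\,T^{1/p-1/2}\le1,
\]
so that $J=J_0\delta^{-1/p}$. We have $\norm{g_t}^2\le2W(x_t)$ and $1+\norm{x_t}^2\le PW(x_t)$. Therefore, at a shock,
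\begin{equation}\label{eq:jump}
 \norm{x_{t+1}-x_t}\le\alpha\norm{g_t}+\alpha\sigma_t\zeta_t
 \le CJ_0\rho_t\sqrt{W(x_t)}.
\end{equation}
By \eqref{eq:self},
\[
 W(x_{t+1})\le2W(x_t)+3\norm{x_{t+1}-x_t}^2\le C\rho_t^2W(x_t).
\]
Start from $W(x_1)\le2$ and alternate this inequality with Lemma~\ref{lem:quiet}. Since $n$ is bounded, we obtain $W(x_{t_i})\le C\prod_{l<i}\rho_{t_l}^2$. Now \eqref{eq:jump} and Lemma~\ref{lem:product} give
\[
 \norm{x_{t_i+1}-x_{t_i}}\le CJ_0\prod_{l\le i}\rho_{t_l}\le CJ.
\]

\emph{Step 2: the cost of these jumps.} At a shock, Assumption~\ref{ass:growth} and Step~1 give
\[
 V(x_{t+1})\le2V(x_t)+\min\{(1+CJ)^\beta,E_*\}+C\mu J^2.
\]
Alternating again with Lemma~\ref{lem:quiet} gives $\max_tV(x_t)\le C(\Gamma_\beta+\mu J^2)$.

Each of the at most $n+1$ quiet stretches contributes at most $C\max_tV(x_t)$ to $PA_T$. Smoothness and Assumption~\ref{ass:growth}, applied to a unit move along $-g_t$, give $\norm{g_t}\le5/2$. Thus each shock contributes at most a constant. Since $\Gamma_\beta\ge1$ and $\mu/P=\alpha$, this proves \eqref{eq:upper}.

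Without Assumption~\ref{ass:growth}, \eqref{eq:self} gives $V(x_{t+1})\le2V(x_t)+CJ^2$ and $\alpha\norm{g_t}^2\le2V(x_t)$ at each shock. The same summation gives $PA_T\le C(1+J^2)$.
\end{proof}

\section{A matching rare-shock lower bound}\label{sec:lower}
\begin{theorem}[Lower bound for every constant step]\label{thm:lower}
Let $p\ge2$, $b>0$, and $\beta\in[0,1]$. For all $T\ge1$, $0<\alpha\le1$, and $0<\delta\le1/400$,
\begin{equation}\label{eq:lower}
 \boxed{\quad Q_\beta(T,\alpha,\delta)\ge
 c\min\Bigl\{1,\ \frac{(1+\theta)\Gamma_\beta}{P}+\alpha J^2\Bigr\}.\quad}
\end{equation}
If $P\le20$, then $Q_\beta\ge c$. The examples have dimension three and an iid oracle whose error is linear in $x$.
\end{theorem}

Write $x=(u,z,v)$. The examples have the form
\begin{equation}\label{eq:model}
 \begin{aligned}
 F(x)&=f(u)+h(z)+\tfrac18(1-\cos v),\\
 \xi_t&=\kappa\,(0,\ Z_tu_t,\ N_tu_t+N_t'z_t).
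 \end{aligned}
\end{equation}
Here $N_t,N_t'$ are standard normal, the $Z_t$ are iid and symmetric with $\E|Z_t|^p\le1$, and all are independent. Set $\kappa^2=b/\{1+(\E|N_1|^p)^{2/p}\}$. Minkowski's inequality in $L^{p/2}$ verifies Assumption~\ref{ass:moments} with $\nu=0$. By linearity, the oracle is also $L^p$-Lipschitz.

The coordinate $u$ travels, $z$ receives the shock, and $v$ turns the resulting noise into gradients. The path of $(u,z)$ is determined by $(Z_t)$. We first quantify the effect on $v$.

\begin{lemma}[Noise at a distance]\label{lem:heat}
In \eqref{eq:model}, let $P\ge20$ and $n=\lceil1/\alpha\rceil$. Let $\mathcal S$ be an event of positive probability determined by $(Z_t)$. Suppose that, for every $t\in(3T/4,T]$,
\begin{equation}\label{eq:window}
 \Prob\Bigl(\frac1n\sum_{j=t-n}^{t-1}(u_j^2+z_j^2)\ge D^2\Bigm|\mathcal S\Bigr)\ge\frac12.
\end{equation}
Then $\Prob(A_T\ge c\min\{1,\alpha D^2\}\mid\mathcal S)\ge1/8$.
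\end{lemma}
Since $n\le T/10$, all indices $j$ in \eqref{eq:window} exceed $5T/8$.
\begin{proof}
Fix $t$, and condition on $(Z_j)$ and $v_{t-n}$. The next $n$ updates are
\[
 v_{j+1}=v_j-\tfrac\alpha8\sin v_j+\omega_jY_j,\qquad
 \omega_j=\kappa\alpha\sqrt{u_j^2+z_j^2},
\]
with independent standard normals $Y_j$. Put $\Sigma^2=\sum_{j=t-n}^{t-1}\omega_j^2$ and suppose $\Sigma>0$.

A product of at most $n-1\le1/\alpha$ numbers in $[1-\alpha/8,1+\alpha/8]$ lies in $[1/2,2]$. Thus $\partial v_t/\partial Y_j\in[\omega_j/2,2\omega_j]$. Condition also on the component of $(Y_j)$ orthogonal to $(\omega_j)$. Then $v_t=\phi(Y)$, where $Y$ is standard normal and $\Sigma/2\le\phi'\le2\Sigma$.

The set $\{v:|\sin v|\le a\}$ has measure at most $\pi a$ in each interval of length $\pi$. The image under $\phi$ of a unit interval is covered by at most $\Sigma+1$ such intervals. Hence $\{|\sin\phi|\le a\}$ has measure at most $4\pi a/\min\{1,\Sigma\}$ in each unit interval. The suprema of the normal density over the intervals $[k,k+1]$, $k\in\mathbb Z$, sum to less than $2$. It follows that
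\[
 |\sin v_t|\ge\min\{1,\Sigma\}/(16\pi)
\]
with conditional probability at least $1/2$.

On the event in \eqref{eq:window}, $\Sigma^2\ge\kappa^2\alpha D^2$. Given $\mathcal S$, each $t\in(3T/4,T]$ therefore satisfies $\norm{g_t}^2\ge c\min\{1,\alpha D^2\}$ with probability at least $1/4$. The fraction of such indices lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: travel.} Put $\bar P=\max\{P,20\}$ and $a=1/(4\sqrt{\bar P})$. Let $f'=-a$ on $[0,a\bar P]$, and let $f'$ return to zero with slope of absolute value one on both sides. Normalize $\inf f=0$. Then $f\le a^2\bar P+a^2\le1/4$, and $u_t=a\alpha(t-1)$. Consequently
\begin{equation}\label{eq:travel}
 A_T\ge1/(16\bar P)\quad\text{on every path}.
\end{equation}
With $h=0$, this proves the theorem for $P\le20$. Assume from now on that $P\ge20$, and hence $T\ge20$.

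\emph{Step 2: one shock.} Put $q=200\delta/T$. For a parameter $\varsigma\in(0,1]$, let $Z_t$ take the values $\pm\varsigma q^{-1/p}$ with probability $q/2$ each, and be zero otherwise. Let $\mathcal S$ be the event that exactly one $Z_t$ is nonzero, that it is negative, and that its index lies in $(T/4,T/2]$. Then
\[
 \Prob(\mathcal S)\ge\frac T5\cdot\frac q2\,(1-Tq)\ge10\delta.
\]
In particular, an event with conditional probability at least $1/8$ given $\mathcal S$ has probability greater than $\delta$.

For $t>T/4$ we have $u_t\ge\sqrt P/20$, and for $t\le T/2$ we have $u_t\le\sqrt P/8$. If $h'(0)=0$, then on $\mathcal S$ the coordinate $z$ stays at zero until the shock. It then lands in $[\varsigma J_1,3\varsigma J_1]$, where
\[
 J_1=\frac{\kappa\alpha\sqrt P}{20}\,q^{-1/p}=\frac{\kappa}{20\cdot200^{1/p}}\,J.
\]

\emph{Step 3: relocation.} Take $h=0$ and $\varsigma=1$. The problem belongs to $\mathcal C_0\subset\mathcal C_\beta$. On $\mathcal S$, we have $u_j^2+z_j^2\ge P/400+J_1^2$ for all $j>5T/8$. Since $\alpha P=\theta/P$, Lemma~\ref{lem:heat} and \eqref{eq:travel} give
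\begin{equation}\label{eq:relocation}
 Q_\beta\ge c\min\{1,\ (1+\theta)/P+\alpha J^2\}.
\end{equation}
If $J_1<1$, then $\Gamma_\beta\le C$ and the proof is complete.

\emph{Step 4: a hill followed by a ramp.} Suppose $J_1\ge1$, and put
\[
 K=\min\{J_1,P^{1/(2-\beta)}\},\qquad \varsigma=K/J_1,\qquad
 E=K^\beta,\qquad \ell=\sqrt{E/P}.
\]
Then $E\ge c\Gamma_\beta$. Also $K^2\le EP$, so $\ell\le E/K$. Let $h_0(0)=0$, and let $h_0'$ be the piecewise linear function through
\[
 (0,0),\quad (K/2,\ \tfrac{11}2\ell+2E/K),\quad (K,-\ell),\quad
 (3K+\ell P,-\ell),\quad (4K+\ell P,0),
\]
equal to zero elsewhere. Its integral is zero, so $h_0$ rises and then returns to zero. Directly,
\[
 0\le h_0\le4E,\qquad |h_0'|\le8E/K,\qquad
 \operatorname{Lip}(h_0')\le17E/K^2\le17.
\]
Using the second bound when $|z-z'|\le K$ and the first otherwise gives $|h_0(z)-h_0(z')|\le8|z-z'|^\beta$. Thus $h=h_0/20$ defines a problem in $\mathcal C_\beta$.

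On $\mathcal S$, the coordinate $z$ lands in $[K,3K]$. It then advances by $\alpha\ell/20$ at each step and stays on the ramp through time $T$. Hence $A_T\ge c\ell^2=cE/P$, and $z_j^2\ge c\ell^2P^2=cEP$ for $j>5T/8$. Lemma~\ref{lem:heat} now gives
\[
 Q_\beta\ge c\min\{1,\ E/P+\alpha PE\}=c\min\{1,\ (1+\theta)E/P\}.
\]
Together with \eqref{eq:relocation}, this proves \eqref{eq:lower}.
\end{proof}

\begin{remark}[The feedback restriction]
Up to constants, the cubic part of the condition in \citet[Theorem~6.2]{wu2026} is $\theta+J^2=O(1)$. When $\nu=0$, its conclusion is $A_T=O(1/P)$. Inequality \eqref{eq:lower} with $\beta=1$ shows that, as $P\to\infty$, this conclusion forces $\theta+J^2=O(1)$.
\end{remark}

\section{Optimal stepsizes and confidence levels}\label{sec:rates}
Recall that $s=(1+r)/p$. Define
\begin{equation}\label{eq:lambda}
 \lambda_\beta(s)=\max_{0\le m\le1/3}\ \min\Bigl\{
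 m-\beta\min\Bigl[\bigl(\tfrac32m+s-1\bigr)_+,\ \frac{m}{2-\beta}\Bigr],
 \ \ 3-2s-4m\Bigr\}.
\end{equation}

\begin{corollary}[Exact confidence rates]\label{cor:frontier}
Fix $p>2$, $b>0$, $r>0$, and $\beta\in[0,1]$. As $T\to\infty$,
\[
 \inf_{0<\alpha\le1}Q_\beta(T,\alpha,T^{-r})\asymp T^{-\lambda_\beta(s)}
 \qquad\text{if }\lambda_\beta(s)>0.
\]
Otherwise the infimum stays bounded away from zero. Moreover:
\begin{enumerate}
\item For $\beta<1$, the exponent is positive exactly when $s<3/2$. For $\beta=1$, it is positive exactly when $s<1$.
\item In these ranges, $\lambda_0(s)=\min\{1/3,(3-2s)/5\}$ and $\lambda_1(s)=\min\{1/3,2(1-s)/3\}$.
\item For $\beta>0$, the exponent equals $1/3$ exactly when $s\le1/2$.
\end{enumerate}
The conclusions for $\beta=1$ also hold for $Q_{\rm all}$.
\end{corollary}
\begin{proof}
At $P=T^m$, we have $J=T^{3m/2+s-1}$ and $\alpha J^2=T^{4m+2s-3}$. Thus the minimum in \eqref{eq:lambda} is the decay exponent of \eqref{eq:two-term}, uniformly in $m\in[0,1/3]$. If $\lambda_\beta(s)>0$, a maximizer $m$ is positive. Theorem~\ref{thm:upper} with $P=a_0T^m$ gives the upper bound.

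Theorem~\ref{thm:lower} gives the lower bound for $P\le T^{1/3}$. For larger $P$, the quantity
\[
 \theta\Gamma_\beta/P+\alpha J^2=P^2\Gamma_\beta/T+\alpha J^2
\]
is nondecreasing in $P$ and agrees with \eqref{eq:two-term} at $P=T^{1/3}$. Larger steps therefore give no improvement.

For $\beta<1$, the first entry of the minimum is at least $m(2-2\beta)/(2-\beta)$. Both entries can thus be made positive exactly when $s<3/2$. For $\beta=0$, the first entry is $m$, and balancing the two entries gives $\lambda_0$.

For $\beta=1$, the first entry is $(\min\{m,1-s-m/2\})_+$. It vanishes when $s\ge1$. Otherwise it is maximized at $m=\min\{1/3,2(1-s)/3\}$, where it equals $m$ and the second entry is at least $2/3$. At this $m$ we have $J\le1$, so the last assertion of Theorem~\ref{thm:upper} gives the same upper bound for $Q_{\rm all}\ge Q_1$.

Finally, the value $1/3$ requires $m=1/3$. For $\beta>0$ it then requires $s\le1/2$, and this is also sufficient.
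\end{proof}

For $p=2$ and $0<r<2$, apply Theorem~\ref{thm:second} with $P=a_0T^{\lambda_0(s)}$, and apply Theorem~\ref{thm:lower} as above. The optimal quantile for bounded objectives lies between $cT^{-\lambda_0(s)}$ and $CT^{-\lambda_0(s)}\log T$.

\begin{example}[Fourth moments]
Let $p=4$. The rate $T^{-1/3}$ permits failure probability $T^{-1}$ for Lipschitz objectives and $T^{-5/3}$ for bounded ones. Neither exponent can be increased. At failure probability $T^{-3}$, no constant step guarantees $A_T\to0$ over Lipschitz objectives. Over bounded objectives, the optimal rate at that confidence is $T^{-1/5}$, attained by $\alpha=a_0T^{-4/5}$.
\end{example}

\section{One example for all horizons}\label{sec:fixed}
The examples in Section~\ref{sec:lower} depend on $T$, $\alpha$, and $\delta$. For bounded objectives, removing this dependence costs only logarithms.

\begin{proposition}[A fixed objective and a fixed law]\label{prop:fixed}
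For each $p\ge2$ and $b>0$, one problem of the form \eqref{eq:model} in $\mathcal C_0$ has the following property. For every $0<r<3p/2-1$, all sufficiently large $T$, and all $0<\alpha\le1$,
\[
 \Prob\bigl\{A_T\ge c\,T^{-\lambda_0(s)}(\log T)^{-6}\bigr\}>T^{-r}.
\]
\end{proposition}
\begin{proof}
Take $h=0$ and $f(u)=1/\{8\log(e+u)\}$ for $u\ge0$. Extend $f$ to the left with a $1$-Lipschitz derivative and values in $[0,1/4]$. Let $Z$ be symmetric with
\[
 \Prob(|Z|\ge y)=\frac{1}{(1+p)\,y^p\log^2(ey)},\qquad y\ge1,
\]
and put the remaining mass at zero. Integrating the tail gives $\E|Z|^p=1$.

The first $\min\{T,\lceil1/\alpha\rceil\}$ iterates have $0\le u_t\le1$. Hence $A_T\ge c/\max\{1,P\}$ on every path, and we may assume $P\ge20$. Since $|f'|$ decreases on $[0,\infty)$, we have $\alpha(t-1)|f'(u_t)|\le u_t\le P$. For $t>T/4$, this gives
\[
 u_t(e+u_t)\ge\frac{P}{40\log^2(e+P)},\qquad\text{and hence}\qquad
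 u_t\ge\frac{c\sqrt P}{\log T}.
\]

Let $\mathcal S$ be the event that $|Z_t|\ge T^s/\log^2T$ for some $t\in(T/4,T/2]$. For large $T$, we have $\Prob(\mathcal S)\ge cT^{-r}\log^2T>8T^{-r}$. On $\mathcal S$, condition on all the $|Z_t|$ and on all signs except that of the first such variable. For $j>5T/8$, we can then write $z_j=z_j'\pm D'$, with one fair sign common to all $j$ and with $D'\ge cJ/\log^3T$.

Since $(z_j'+D')^2+(z_j'-D')^2\ge2D'^2$, in each window at least one of the two signs makes the average of $z_j^2$ at least $D'^2$. Thus \eqref{eq:window} holds with $D^2=c(P+J^2)/\log^6T$. By Lemma~\ref{lem:heat}, with probability greater than $T^{-r}$,
\[
 A_T\ge c(\log T)^{-6}\min\{1,\ P^{-1}+P^2/T+P^4T^{2s-3}\}.
\]
Weighted geometric means bound the sum below by both $T^{-1/3}$ and $T^{-(3-2s)/5}$.
\end{proof}

\section{Predictable stepsizes and the best iterate}\label{sec:adaptive}
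A stepsize rule might react to a relocation by reducing the step. One might also return the best iterate, which is at least as good as the average. Neither improves the rate for bounded objectives.

Consider $x_{t+1}=x_t-\eta_t(g_t+\xi_t)$ with $x_1=0$. A \emph{predictable rule} chooses $\eta_t\in[0,1]$ as a measurable function of the history before $\xi_t$ and of an independent random seed. The rule may know $F$.

\begin{theorem}[All predictable rules]\label{thm:adaptive}
There is an absolute constant $c_0>0$ with the following property. Let $p\ge2$, $b>0$, and $0<\eps\le1/10$. There is a function $F:\R^4\to[0,1/2]$ with a $1$-Lipschitz gradient such that, for every $T$ and every predictable rule, some martingale-difference errors satisfying Assumption~\ref{ass:moments} with $\nu=0$ give
\begin{equation}\label{eq:adaptive}
 \Prob\Bigl\{\min_{t\le T+1}\norm{\nabla F(x_t)}\ge c_0\eps\Bigr\}
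 \ge\frac12\min\Bigl\{1,\ T\Bigl(\frac{b}{\eps^5T^{3/2}}\Bigr)^p\Bigr\}.
\end{equation}
If $\eps^6T\le b/4$, the probability can be made equal to one.
\end{theorem}

For $s<3/2$, take $\eps^2=cT^{-\lambda_0(s)}$ with $c$ small. The last assertion applies if $s\le2/3$, and \eqref{eq:adaptive} applies otherwise. For large $T$, with probability greater than $T^{-r}$, \emph{every} iterate has squared gradient at least $cT^{-\lambda_0(s)}$. For $s\ge3/2$, the same argument gives a constant lower bound.

\begin{proof}
The objective is a long slope with periodic gates. Noise in two auxiliary coordinates closes the gates, and only short steps can reopen them.

\emph{Step 1: the objective.} Write $x=(u,z,v)$ with $v\in\R^2$, and put
\[
 M=\eps^{-2}\ge100,\qquad U=u/\eps,\qquad y=\norm v^2/\eps^2.
\]
Choose $\psi$ with a $1$-Lipschitz derivative such that $\psi'=-1$ on $[-2\pi,4M]$, $\inf\psi=0$, and $\psi\le5M$. Fix a smooth, nonnegative, compactly supported function $\chi$ on $[0,\infty)$ with $\chi(y)=y$ for $y\le3$. Define
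\[
 F(x)=c_0\eps^2\{\psi(U)+\chi(y)(2+\sin U)\}.
\]
For a sufficiently small absolute $c_0\le1/500$, this has the required smoothness and range. It does not depend on $z$.

On $\mathcal R=\{-2\pi\le U\le4M,\ y\le3\}$,
\[
 \norm{\nabla F}^2=c_0^2\eps^2\{(1-y\cos U)^2+4y(2+\sin U)^2\}
 \ge c_0^2\eps^2(1+2y).
\]
It therefore suffices to keep the run in $\mathcal R$. The calculations below apply up to and including a first exit from $\mathcal R$, and rule out that exit.

Put $\tau_t=c_0\eta_t$. The errors will have no $u$-component. Their $v$-component will be orthogonal to $v_t$, with length $R_t$. Thus
\begin{align}
 U_{t+1}&=U_t+\tau_t(1-y_t\cos U_t),\label{eq:U}\\
 y_{t+1}&=\{1-2\tau_t(2+\sin U_t)\}^2y_t+\eta_t^2R_t^2/\eps^2.\label{eq:y}
\end{align}
By \emph{heating} we mean choosing the largest $R_t\in[0,\eps^2\sqrt T]$ for which $y_{t+1}\le3$, and giving the error a fair random sign. At all other steps $R_t=0$. Hence $y_t\le3$ throughout.

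The variable $U$ moves by at most $4c_0$ per step, and it cannot decrease where $\cos U\le0$. So it never falls more than $2\pi$ below an earlier value.

\emph{Step 2: under continued heating, $U$ advances by at most $M$.} Call a step \emph{short} if $\eta_t<M/T$, and \emph{long} otherwise. Short steps have total $\sum\tau_t\le c_0M$.

The first term of \eqref{eq:y} is at least $y_t-36\tau_t$. At a long step, the largest permitted second term is $\eta_t^2T/M\ge\eta_t\ge37\tau_t$. Consequently
\[
 y_{t+1}\ge\min\{3,\ y_t+\tau_t\}\quad\text{at long steps},\qquad
 y_{t+1}\ge y_t-36\tau_t\quad\text{at short steps}.
\]
Call a step \emph{cold} if $y_t<2$. Telescoping shows that the long cold steps have total $\sum\tau_t\le3+36c_0M$. Therefore
\begin{equation}\label{eq:cold}
 \sum_{t\text{ cold}}\tau_t\le3+37c_0M.
\end{equation}

The \emph{gates} are the intervals on which $\cos U\ge1/2$. Each has length $2\pi/3$. By \eqref{eq:U}, a step starting in a gate increases $U$ only if it is cold, and then by at most $\tau_t$. A step entering from the left covers at most $4c_0$ of the gate. Crossing a gate thus uses at least one unit of the sum in \eqref{eq:cold}, and distinct gates use distinct steps. An advance of $2\pi(k+1)$ crosses at least $k$ gates. The total advance is therefore at most $2\pi(5+37c_0M)\le M$.

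\emph{Step 3: the case without a shock.} Suppose $\eps^6T\le b/4$. Heat whenever $U_t\ge M/2$, and use zero error otherwise. Heating is admissible because $bu_t^2\ge b/(4\eps^2)\ge\eps^4T$. Once $U$ reaches $M$, it stays above $M-2\pi\ge M/2$, so heating continues. Step~2 keeps every path in $\mathcal R$.

\emph{Step 4: relocation.} In general, put $D=\eps^2\sqrt{T/b}$. While $z_t=0$, $M\le U_t\le2M$, and $\eta_t>0$, attempt a relocation. At an attempt, let the error be $\pm D/\eta_t$ in the $z$-coordinate with probability $q_t/2$ each, and zero otherwise, where
\[
 q_t=\min\bigl\{1,\ \bigl(\eta_t\sqrt b/(\eps D)\bigr)^p\bigr\}.
\]
Its conditional $L^p$ norm is at most $\sqrt b/\eps\le\sqrt b\,u_t$, so it is admissible. After a success, $|z_t|=D$ permanently. Heat at every later step, which is admissible because $bD^2=\eps^4T$. Use zero error in all remaining cases, and set $q_t=0$ when no attempt is made.

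By Step~2, the run can leave $\mathcal R$ only if $U$ passes $2M$ without a success. Before a success, $v_t=0$ and $U_{t+1}=U_t+\tau_t$. Passing $2M$ therefore requires $c_0\sum\eta_t\ge M-c_0$ over the attempts, and in particular $\sum\eta_t\ge M$. Convexity then gives
\[
 \sum_tq_t\ge\Pi:=\min\Bigl\{1,\ T\Bigl(\frac{M\sqrt b}{T\eps D}\Bigr)^p\Bigr\}
 =\min\Bigl\{1,\ T\Bigl(\frac{b}{\eps^5T^{3/2}}\Bigr)^p\Bigr\}.
\]
Since $(1-q)e^q\le1$, the process $\1\{\text{no success through }k\}\exp(\sum_{t\le k}q_t)$ is a supermartingale. The probability of passing $2M$ without a success is thus at most $e^{-\Pi}\le1-\Pi/2$. This proves \eqref{eq:adaptive}.
\end{proof}

\begin{remark}[Independent samples]
The error law above depends only on $(x_t,\eta_t)$. For a deterministic positive schedule, it can be realized by an iid oracle. Add a noiseless fifth coordinate $w$ with objective $(1-\tanh w)/4$. The values $w_t$ are deterministic and strictly increasing, so the oracle can read $\eta_t$ from the query point.
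\end{remark}

\section{Discussion and scope}\label{sec:discussion}
A rare error imposes two separate costs on ordinary SGD. The cost of climbing depends on the growth of the objective and determines the rates in \eqref{eq:wu}. The cost of relocation remains even when the objective is bounded. It is responsible for the thresholds $2p/3-1$ and $3p/2-1$, and it disappears when $b=0$.

\paragraph{Scope.}
The lower bounds concern one run of the unmodified update, with steps at most the inverse smoothness constant. They do not apply to clipping, normalization, or restarts, and they are not oracle lower bounds. For $\beta>0$, sharpness is proved for constant steps and the criterion $A_T$. For $\beta=0$, it also covers predictable steps and the best iterate, with errors that may depend on the chosen step. The oracles in Sections~\ref{sec:lower} and~\ref{sec:fixed} are $L^p$-Lipschitz, but their samples are not gradient fields. The constant in Theorem~\ref{thm:upper} depends on $r$.

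\paragraph{Remaining questions.}
The logarithmic gaps for $p=2$ and for the fixed example are not closed here. It would also be useful to know whether the same lower bounds hold when every sample gradient comes from a smooth loss.

\end{document}
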